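# One Message Suffices for Emergent Alignment via Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Competition among misaligned AI agents can serve a user almost as well as a perfectly aligned agent would. How much machinery does it take to see this? The main theorem of Collina, Goel, Roth, Ryu and Shi gives such a guarantee for a user who reports her beliefs honestly and acts by quantal response. It assumes that her utility is $\varepsilon$-close to the convex hull of the agents' utilities and that the prior satisfies information substitutes. Its proof rests on the theory of agreement protocols and a perturbation analysis of the user's behavior.

We give a short, self-contained proof that needs neither. Under information substitutes, one honest opening message from any one agent gives the user exactly her full-information beliefs about her utilities, whatever the other agents say. Averaging the agents' equilibrium conditions for this deviation shows that she obtains at least $OPT-2\varepsilon-\log|\mathcal A|/\lambda$. This is the original bound with its estimation error removed, and it holds after a single round.

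## 1 Introduction

A user who consults several AI models may find that none of them shares her goals. Can their rivalry protect her anyway? Collina et al. [5] show that it can, provided that some weighted average of the models' utilities is close to her own. Their reasoning is that each provider could have deployed a helpful model and chose not to. Every provider therefore weakly prefers the equilibrium to the helpful outcome. So does the weighted average of the providers, and so, approximately, does the user.

The difficulty is that there must be a *single* helpful outcome, which does not depend on who deviates. For their main theorem, Collina et al. let the deviating provider hold a long, honest conversation with the user. They argue that the conversation reaches approximate agreement, that agreement implies approximate accuracy, and that accuracy makes the outcomes of different deviations close.

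In this paper we use only the first message of that conversation. It already makes the outcomes of different deviations *equal*, so there are no approximations to track.

### 1.1 Our Model and Results

We keep the model of [5]. A user, Alice, talks for $K$ rounds with $k$ agents, the Bobs, and then picks an action from $\mathcal A$ by quantal response with parameter $\lambda$. The theorem designated there as the main result (Theorem 5, in Section 4.3 of the arXiv version) assumes $\varepsilon$-market alignment and information substitutes. It states that in every equilibrium, Alice's expected utility is at least

$$
OPT-2\varepsilon-\underbrace{\Big(2\big(10\zeta^{1/3}+\delta\big)+e^{40\lambda\zeta^{1/3}}-1+\delta\Big)}_{\text{estimation error}}-\frac{\log|\mathcal A|}{\lambda}, \tag{1}
$$

where $\delta\in(0,1)$ and $\zeta=\sqrt{3|\mathcal A|/(K\delta)}$. Our results are as follows.

1. In Section 3 we prove (1) under the same hypotheses, for every $K\ge1$, with the estimation error replaced by zero. The proof is one lemma and three short steps. Its only outside ingredients are basic properties of conditional expectation and Jensen's inequality.
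2. In Section 4, which is not needed for the main theorem, we vary the message space. If each Bob may send only one bit per round, the same argument gives an estimation error that decays exponentially in $K$, whereas the one in (1) decays no faster than $K^{-1/6}$. If the Bobs may send arbitrary vectors in $[0,1]^{\mathcal A}$, information substitutes can be dropped altogether.

### 1.2 Related Work

**Alignment via Competition.** The proof of (1) in [5] imports a convergence theorem for agreement protocols [1, 3] and the theorem that agreement implies accuracy [6]. It then uses a stability lemma for softmax, a total variation bound between deviations, a high-probability version of that bound, and an equilibrium theorem for approximately equal deviations. Section 3 uses none of these.

We thereby also avoid two delicate points. The imported theorems concern two parties, while a deviating Bob faces an Alice who is holding $k-1$ other conversations. Also, the accuracy theorem of [6] is a mean-square bound, while [5] applies it pointwise.

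We retain two ideas from [5] and prove both again: averaging the equilibrium conditions, and the standard entropy bound for softmax. The other two headline results of [5] (Theorems 1 and 6) are already proved there directly by averaging, and we do not revisit them. Later work [4] extends the model to many users who each select one provider and best respond, including a case in which providers can fully reveal their observations.

**Agreement and Information Substitutes.** The substitutes condition is due to Frongillo, Neyman and Waggoner [6], whose work is the closest to ours in technique. The idea of applying the condition to the bins of one party's rounded expectation is theirs: it is inequality (2) in their argument for their Lemma 3.2. They also show that $O(\log(1/\epsilon))$ bits suffice for two cooperating parties to become $\epsilon$-accurate (see their Remark 3.5). Bedaywi et al. [2] likewise show that conditions of this kind imply low communication complexity in common-interest games. Our contribution is to observe that the binning inequality alone gives each Bob a deviation that his rivals cannot disturb, and that this deviation replaces the entire agreement analysis.

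**Bayesian Persuasion.** Senders who commit to their communication rules come from Kamenica and Gentzkow [8]. With several senders, it is well known that full disclosure by one of them fixes the outcome. Gentzkow and Kamenica [7] obtain fully revealing equilibria in this way, and Ravindran and Cui [10] use the deviation to full disclosure to determine payoffs in zero-sum games. Section 3 of [5] uses the same idea for a best-responding Alice. In our proof, an honest opening message plays the role of full disclosure.

## 2 Preliminaries

We recall the setting of [5], starting with the players and the two assumptions and then turning to the game. All sets and maps are taken to be measurable.

### 2.1 Players and Information Structure

A triple $(x_A,x_B,y)\in\mathcal X_A\times\mathcal X_B\times\mathcal Y$ is drawn from a common prior. Alice sees $x_A$, each of the $k$ Bobs sees $x_B$, and nobody sees $y$. Alice chooses an action $a$ from a finite set $\mathcal A$. She receives $u_A(a,y)\in[0,1]$, and Bob $i$ receives $U_i(a,y)\in[0,1]$.

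The *full-information belief* $f$ and the *Bobs' initial belief* $b$ are the random vectors in $[0,1]^{\mathcal A}$ given by

$$
f_a=\mathbb E[u_A(a,y)\mid x_A,x_B],\qquad b_a=\mathbb E[u_A(a,y)\mid x_B].
$$

Alice's first-best utility is $OPT=\mathbb E[\max_a f_a]$.

**Definition 1 (Market Alignment).** The Bobs satisfy *$\varepsilon$-market alignment* if there are weights $w_i\ge0$ summing to $1$ and a constant $c$ such that $W=\sum_i w_iU_i+c$ satisfies $|W(a,y)-u_A(a,y)|\le\varepsilon$ for all $a$ and $y$.

The second assumption concerns prediction error. Fix an action $a$ and put $Y=u_A(a,y)$. For a random variable $Z$, let

$$
L(Z)=\mathbb E\big[(Y-\mathbb E[Y\mid Z])^2\big].
$$

Since $Y-\mathbb E[Y\mid Z]$ is orthogonal to every bounded function of $Z$, each such function $g$ satisfies the Pythagorean identity

$$
\mathbb E\big[(Y-g)^2\big]-L(Z)=\mathbb E\big[(g-\mathbb E[Y\mid Z])^2\big]. \tag{2}
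$$

In particular, $L(Z)$ is the least mean squared error of any predictor of $Y$ from $Z$. We write $L_{S,T}(Z)$ for the same quantity under the prior conditioned on $x_A\in S$ and $x_B\in T$. We write $Z=\varnothing$ when nothing is observed.

**Definition 2 (Information Substitutes [6]).** The prior satisfies *information substitutes* if, for every action and every rectangle $S\times T\subseteq\mathcal X_A\times\mathcal X_B$ of positive probability,

$$
L_{S,T}(x_B)-L_{S,T}(x_A,x_B)\le L_{S,T}(\varnothing)-L_{S,T}(x_A).
$$

In words, $x_A$ is worth no more to someone who knows $x_B$ than to someone who does not.

### 2.2 Communication Protocol and Game Structure

The Bobs simultaneously commit to *conversation rules*, which Alice observes. A rule maps $x_B$ and that Bob's private history with Alice to a distribution over his next message. In each of $K\ge1$ rounds, Alice writes to every Bob and every Bob replies. Let $\pi$ be the transcript of all $k$ conversations. Alice's *final belief* $\mu$, computed under the committed rules, is

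$$
\mu_a=\mathbb E[u_A(a,y)\mid x_A,\pi].
$$

The transcript is generated from $x_A$, $x_B$ and independent randomness, so under any rules

$$
\mathbb E[u_A(a,y)\mid x_A,x_B,\pi]=f_a. \tag{3}
$$

A player's *straightforward* message in round $r$ is the vector of conditional expectations of $u_A(a,y)$, given that player's features and transcript through round $r-1$. As in [5], the message space $M$ can encode the straightforward messages of Alice and of the Bobs. We need only that it can encode a Bob's first such message, which is $b$.

Alice always sends her straightforward message, while the Bobs may use any rules. At the end she draws her action from the *quantal response* [9] distribution $q(\mu)$, where $\lambda>0$ and

$$
q_a(z)=\frac{e^{\lambda z_a}}{\sum_{a'\in\mathcal A}e^{\lambda z_{a'}}}.
$$

Each profile of rules thus induces a distribution over outcomes $(a,y)$.

**Definition 3 (Equilibrium).** A profile of rules is a *Quantal Response Nash Equilibrium* if no Bob can raise his expected utility by changing only his own rule. We write $\mathcal I_{NE}$ for the outcome distribution it induces.

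We compare $\mathcal I_{NE}$ with the *full-information outcome* $\mathcal I_{full}$, obtained by drawing $(x_A,x_B,y)$ from the prior and then drawing $a$ from $q(f)$. This distribution does not depend on any conversation rule.

## 3 One Message Achieves Near-Optimal Outcomes

This section contains the whole proof. We first show that the error in Alice's belief is at most the error with which she has been told $b$ (Section 3.1). It follows that every Bob can bring about $\mathcal I_{full}$ on his own, and this yields the theorem (Section 3.2).

### 3.1 From Information Substitutes to Accurate Beliefs

**Lemma 1 (Hearing $b$ Is Enough).** *Suppose the prior satisfies information substitutes, and fix any profile of rules and any action $a$. Let $t$ be a real function of $x_B$ that takes finitely many values and whose value can be read from the transcript $\pi$. Then*

$$
\mathbb E\big[(\mu_a-f_a)^2\big]\le\mathbb E\big[(t-b_a)^2\big].
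$$

*Proof.* Apply Definition 2 with $S=\mathcal X_A$ and with $T$ ranging over the level sets of $t$ of positive probability. Averaging with weights $\Pr[x_B\in T]$ turns each $L_{S,T}(Z)$ into $L(Z,t)$. Since $x_B$ determines $t$, this gives

$$
L(x_B)-L(x_A,x_B)\le L(t)-L(x_A,t). \tag{4}
$$

Therefore

$$
\begin{aligned}
\mathbb E\big[(\mu_a-f_a)^2\big]
&=L(x_A,\pi)-L(x_A,x_B) &&\text{by (2) with } Z=(x_A,x_B,\pi),\ g=\mu_a,\text{ and (3)}\\
&\le L(x_A,t)-L(x_A,x_B) &&\text{since }\pi\text{ determines }t\\
&\le L(t)-L(x_B) &&\text{by (4)}\\
&\le \mathbb E\big[(Y-t)^2\big]-L(x_B) &&\text{since }t\text{ is itself a predictor of }Y\text{ from }t\\
&=\mathbb E\big[(t-b_a)^2\big] &&\text{by (2) with } Z=x_B,\ g=t. \qquad\square
\end{aligned}
$$

The lemma assumes nothing about the rest of the transcript. The other Bobs may be adaptive, randomized and hostile, because further observations cannot increase a Bayesian's mean squared error.

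### 3.2 Competition Leads to Near-Optimal Utility

**Theorem 1 (Main Result).** *Suppose the prior satisfies information substitutes and the Bobs satisfy $\varepsilon$-market alignment. Then for every $K\ge1$, in every Quantal Response Nash Equilibrium,*

$$
\mathbb E_{\mathcal I_{NE}}[u_A]\ \ge\ OPT-2\varepsilon-\frac{\log|\mathcal A|}{\lambda}.
$$

*In particular, Alice's expected utility is at least (1), since the estimation error there is positive.*

*Proof.* **Step 1: Every Bob can bring about $\mathcal I_{full}$.** Let Bob $i$ deviate to the rule that sends $b$ in the first round and repeats it thereafter. For every action $a$ and integer $n\ge1$, Lemma 1 applies to the resulting profile with $t=\lfloor nb_a\rfloor/n$, and gives $\mathbb E[(\mu_a-f_a)^2]\le1/n^2$. The left side does not depend on $n$, so $\mu=f$ almost surely. Hence the deviation induces $\mathcal I_{full}$.

**Step 2: Average over the Bobs.** None of these deviations is profitable, so $\mathbb E_{\mathcal I_{NE}}[U_i]\ge\mathbb E_{\mathcal I_{full}}[U_i]$ for every $i$. The weights are non-negative, so the same inequality holds for $W$. By market alignment,

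$$
\mathbb E_{\mathcal I_{NE}}[u_A]\ \ge\ \mathbb E_{\mathcal I_{NE}}[W]-\varepsilon\ \ge\ \mathbb E_{\mathcal I_{full}}[W]-\varepsilon\ \ge\ \mathbb E_{\mathcal I_{full}}[u_A]-2\varepsilon.
$$

**Step 3: Compare with the first best.** Write $p=q(f)$ and $f^*=\max_a f_a$. Then $p_a\le e^{\lambda(f_a-f^*)}$, that is, $f^*-f_a\le\frac1\lambda\log\frac1{p_a}$. Conditioning on $(x_A,x_B)$ and then applying Jensen's inequality to the logarithm,

$$
OPT-\mathbb E_{\mathcal I_{full}}[u_A]=\mathbb E\Big[\sum_a p_a(f^*-f_a)\Big]\le\frac1\lambda\,\mathbb E\Big[\sum_a p_a\log\frac1{p_a}\Big]\le\frac{\log|\mathcal A|}{\lambda}.
$$

Together with Step 2, this proves the theorem. $\square$

**Remark 1 (Equilibria Exist).** If $k\ge2$, the profile in which every Bob sends $b$ is an equilibrium, for the same reason that full disclosure is one in [7]. After any unilateral deviation some Bob still sends $b$, so by Step 1 the outcome is still $\mathcal I_{full}$.

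## 4 Guarantees for Other Message Spaces

Theorem 1 uses the exact belief reports that the model of [5] allows. We now show that the argument does not depend on infinite precision (Section 4.1), and that with unrestricted real messages it needs no assumption on the prior (Section 4.2).

### 4.1 Finite Alphabets

**Theorem 2 (Bounded Messages).** *Assume information substitutes and $\varepsilon$-market alignment, but restrict the Bobs' messages to an alphabet of size $m$. Let $n$ be a positive integer with $n^{|\mathcal A|}\le m^K$. Then in every Quantal Response Nash Equilibrium,*

$$
\mathbb E_{\mathcal I_{NE}}[u_A]\ \ge\ OPT-2\varepsilon-\frac{\lambda\sqrt{|\mathcal A|}}{4n}-\frac{\log|\mathcal A|}{\lambda}.
$$

*With one bit per round, one may take $n=2^{\lfloor K/|\mathcal A|\rfloor}$.*

*Proof.* Partition $[0,1]$ into $n$ intervals of length $1/n$, and let $t_a$ be the midpoint of the one containing $b_a$. The vector $(t_a)_{a\in\mathcal A}$ takes at most $m^K$ values, so Bob $i$ can deviate to spelling it out over the $K$ rounds. Lemma 1 then gives $\mathbb E[(\mu_a-f_a)^2]\le1/(4n^2)$ for every $a$. Hence

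$$
\mathbb E\|\mu-f\|_\infty\le\Big(\sum_a\mathbb E\big[(\mu_a-f_a)^2\big]\Big)^{1/2}\le\frac{\sqrt{|\mathcal A|}}{2n}.
$$

For $v\in[0,1]^{\mathcal A}$ and $z,h\in\mathbb R^{\mathcal A}$, differentiation and the Cauchy–Schwarz inequality give

$$
\Big|\frac{d}{ds}\sum_a q_a(z+sh)\,v_a\Big|=\lambda\,\big|\operatorname{Cov}_{a\sim q(z+sh)}(v_a,h_a)\big|\le\frac\lambda2\|h\|_\infty,
$$

because a random variable in $[0,1]$ has standard deviation at most $1/2$. Set $z=f$, $h=\mu-f$ and $v_a=U_i(a,y)$, integrate over $s\in[0,1]$, and take expectations. This shows that Bob $i$'s deviation earns him at least $\mathbb E_{\mathcal I_{full}}[U_i]-\gamma$, where $\gamma=\lambda\sqrt{|\mathcal A|}/(4n)$.

Thus $\mathbb E_{\mathcal I_{NE}}[U_i]\ge\mathbb E_{\mathcal I_{full}}[U_i]-\gamma$ for every $i$. The weights sum to $1$, so Step 2 of Theorem 1 loses an additional $\gamma$. Step 3 is unchanged. $\square$

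### 4.2 Real Messages and Arbitrary Priors

The example of a sufficiently expressive message space in [5] is one that contains $[0,1]^{\mathcal A}$. Such a space also lets a Bob pack his features into the digits of a single number.

**Proposition 1 (Arbitrary Priors).** *If $[0,1]^{\mathcal A}\subseteq M$, then Theorem 1 holds without information substitutes.*

*Proof.* Every set in a product $\sigma$-algebra lies in the $\sigma$-algebra generated by some countable family of rectangles, because the sets with this property form a $\sigma$-algebra containing all rectangles. Apply this to the sets $\{f_a\le r\}$ for $a\in\mathcal A$ and rational $r$. We obtain sets $T_1,T_2,\ldots\subseteq\mathcal X_B$ such that $f$ is a measurable function of $x_A$ and the indicators $\mathbf 1[x_B\in T_j]$.

Let Bob $i$ deviate to sending the vector whose coordinates all equal $\sum_{j\ge1}3^{-j}\mathbf 1[x_B\in T_j]$. The indicators can be read from the ternary digits of this number, so $f$ is a function of $(x_A,\pi)$. By (3) and the tower rule, $\mu=\mathbb E[f\mid x_A,\pi]=f$ almost surely. This replaces Step 1, and Steps 2 and 3 did not use information substitutes. $\square$

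The deviation in Proposition 1 relies on infinite precision, and rounding it carries no guarantee that is uniform over priors. What information substitutes adds is that a natural message works, and keeps working when it is rounded.

## 5 Discussion and Conclusion

We have shown that the main theorem of [5] follows, with a stronger bound, from a single deviation: a provider states its initial estimate of the user's utilities. The equilibrium argument needs only that *some* rule would inform the user, so it does not require any analysis of how a conversation converges. Indeed, our proofs never use what Alice says, and they apply to any fixed conversation rule for her.

The proof also shows how strong information substitutes is, since it leaves Alice nothing to learn about her expected utilities after one honest message. Extended conversation can matter when messages are bounded and the parties' information is complementary. In that regime, a provider's rivals may influence what Alice asks him as well as what she hears. It would be interesting to know which conditions on the prior still give each provider a helpful deviation that the others cannot disturb.

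## References

[1] S. Aaronson. The complexity of agreement. *STOC*, 2005.

[2] M. Bedaywi, S. Emmons, N. Haghtalab and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.

[3] N. Collina, S. Goel, V. Gupta and A. Roth. Tractable agreement protocols. *STOC*, 2025.

[4] N. Collina, S. Goel, A. Roth and M. Shi. Personalization aids pluralistic alignment under competition. arXiv:2602.13451, 2026.

[5] N. Collina, S. Goel, A. Roth, E. Ryu and M. Shi. Emergent alignment via competition. arXiv:2509.15090, 2025; *ICML*, 2026. Numbering follows the arXiv version.

[6] R. Frongillo, E. Neyman and B. Waggoner. Agreement implies accuracy for substitutable signals. arXiv:2111.03278, 2021; *EC*, 2023. Numbering follows the arXiv version of November 2021.

[7] M. Gentzkow and E. Kamenica. Competition in persuasion. *Review of Economic Studies*, 84(1), 2017.

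[8] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

[9] R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1), 1995.

[10] D. Ravindran and Z. Cui. Competing persuaders in zero-sum games. arXiv:2008.08517, 2020.
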